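\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\av}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Exact Almost Sure Performance Limit of\\ Safe Linear-Quadratic Dual Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the policy in use can approach optimality, along almost every trajectory, while an unknown linear system is being learned and regulated. Lu and Mo obtained a suboptimality gap of $O(k^{-1/2+\epsilon})$ at step $k$, and later work reduces the factor $k^\epsilon$ to a power of $\log k$. We prove that the optimal rate is $2\sqrt{p\mu\log\log k/k}$, where $p$ is the number of inputs and $\mu$ is the largest eigenvalue of an explicit matrix. An integral test also settles the lower-order terms. For almost every system and every nondecreasing sequence $1\le\phi_k=O(\log k)$, the gap can eventually be kept below $\phi_k\sqrt{2p\mu/k}$ if and only if $\sum_k\phi_k^pe^{-\phi_k^2/2}/k$ converges. One bounded-cost safe algorithm meets all of these bounds, without knowing the system matrices, the noise covariance or $\phi$. The converse holds for every causal controller when the gap is measured on short windows of the trajectory. It also holds for the infinite-horizon gap of noisy linear policies that are held fixed on those windows.
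\end{abstract}

\section{Introduction}

A controller that learns a Linear-Quadratic Regulator (LQR) during operation pays for two things: the error in its feedback gain, and the probing needed to reduce that error. This trade-off is usually measured by cumulative regret, whose optimal order is $\sqrt T$ \cite{sf,jp}. Small regret, however, permits periods of poor operation at arbitrarily late times. The operator of a plant may want a guarantee on the policy that is running now, on the trajectory that actually occurs.

Lu and Mo \cite{lm21} gave such a guarantee. Their scheme never deploys a policy of infinite cost, and the policy $\pi_k$ used at step $k$ satisfies $J^{\pi_k}-J^*=O(k^{-1/2+\epsilon})$ almost surely. The almost sure estimates in \cite{wj,lm23} lead to the order $k^{-1/2}$ up to powers of $\log k$. These results do not say whether an extra factor is needed. Neither do the lower bounds on expected regret, because almost sure behavior is governed by rare fluctuations. We therefore ask:

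\begin{quote}
\begin{center}
Exactly which bounds on the suboptimality gap can a learning controller\\ satisfy from some time on, with probability one?
\end{center}
\end{quote}

The answer is an integral test. We attach to the system an explicit number $\mu$, and we write a candidate bound as $\phi_k\sqrt{2p\mu/k}$. The bound is attainable precisely when $\phi$ passes the Kolmogorov--Erd\H{o}s test in dimension $p$, the number of inputs. Our contributions are the two directions of this statement.
\begin{enumerate}
\item We give one safe algorithm that satisfies every attainable bound. Its gap is at most $(2\sqrt{p\mu}+o(1))\sqrt{\log\log k/k}$ almost surely, on every stable system.
\item We prove that, on almost every system, a bound that fails the test is violated infinitely often with probability one. For the gap measured along the trajectory, the controller may be nonlinear, randomized and history dependent, and no excitation condition is imposed.
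\end{enumerate}
We know of no earlier matching almost sure lower bound for this gap, even at the level of rates.

Section~\ref{sec:problem} defines the model and the gaps. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:example} interprets them for a scalar plant. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. The appendix contains the proofs.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^p,
\end{equation}
where $x_0\sim\mathcal N(0,X_0)$ and the $w_k\sim\mathcal N(0,W)$ are independent, and $W\succ0$. As in \cite{lm21}, the plant is open-loop stable: the unknown parameter $\theta=[A\ B]$ lies in $\Theta=\{\theta:\rho(A)<1\}$. We write $z_k=(x_k^\top,u_k^\top)^\top$. A \emph{causal controller} chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and a random seed. The seed is independent of $x_0$ and the noise, and its law does not depend on $\theta$.

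A \emph{policy} $\pi$ is a time-invariant control law, possibly with randomization and an internal state. For known $Q,R\succ0$, its cost is
\[
J^\pi=\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}\left(x_t^\top Qx_t+u_t^\top Ru_t\right).
\]
The optimal cost is $J^*=\Tr(WP)$. It is attained by $u=K^*x$, where $P\succ0$ and $K^*$ solve
\begin{equation}\label{eq:ric}
P=Q+K^{*\top}RK^*+F^\top PF,\qquad RK^*+B^\top PF=0,\qquad F=A+BK^*.
\end{equation}
Let $\Psi=R+B^\top PB$ and $\|u\|_\Psi^2=u^\top\Psi u$. Completing the square gives the standard identity
\begin{equation}\label{eq:adv}
J^\pi-J^*=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|u_t-K^*x_t\|_\Psi^2
\qquad\text{if }\ \sup_t\E\|x_t\|^2<\infty .
\end{equation}
A learning scheme uses a data-dependent policy $\pi_k$ at step $k$. Its \emph{suboptimality gap} is the random variable $J^{\pi_k}-J^*$, obtained by freezing $\pi_k$ and evaluating it on a fresh trajectory.

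\begin{definition}[\cite{lm21}]
A scheme is bounded-cost safe if $J^{\pi_k}<\infty$ for all $k$ and all noise realizations.
\end{definition}

The gap $J^{\pi_k}-J^*$ need not reflect what an unrestricted scheme pays. For example, each $\pi_k$ could probe only at the single state at which it is about to be used, and its long-run cost would not register the probing. To cover all controllers, we also consider the pathwise version of \eqref{eq:adv}.

Fix any $\alpha\in(0,1)$. Call the integer interval $[2^m,2^{m+1})$ \emph{epoch} $m$, and cut it into \emph{blocks} $I=[t_I,t_I^+)$ of length $2^{\lfloor\alpha m\rfloor}$. We write $\av_I$ for the average over $t\in I$.

\begin{definition}
The running gap on a block $I$ is $G_I=\av_I\|u_t-K^*x_t\|_\Psi^2$. For $k\in I$ we set $G_k=G_I$.
\end{definition}

Our bounds involve the stationary covariance $\Gamma=F\Gamma F^\top+W$ and the quantities
\begin{equation}\label{eq:const}
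H=W^{1/2}PF\Gamma F^\top PW^{1/2},\qquad \mu=\lambda_{\max}(H),\qquad c_*=\sqrt{2p\mu}.
\end{equation}
Let $\nu$ be the multiplicity of the eigenvalue $\mu$. By Lemma~\ref{lem:ric}, $\mu>0$ unless $A=0$, and $\nu=1$ for Lebesgue almost every $\theta\in\Theta$.

\begin{definition}
An envelope is a deterministic nondecreasing sequence $\phi_k\ge1$ with $\phi_k=O(\log k)$. For $d\ge1$ we put
\[
\mathcal S_d(\phi)=\sum_{k\ge1}\frac{\phi_k^d}{k}\,e^{-\phi_k^2/2}.
\]
\end{definition}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} is our learning scheme. It uses the sequences $\ell_k=\log(k+16)$ and $\psi_k=\sqrt{2\log\ell_k}$.

\begin{algorithm}[ht]
\caption{Safe dual control with calibrated probing}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\xi\gets0$, $\eta_0\gets0$ and apply $u_0=0$
\For{each block $I$, with $k=t_I$}
\State Compute $\hat\theta_k$ and $\hat W_k$ from \eqref{eq:iv}; use $\hat\theta_k=0$ if it is undefined or not stabilizable
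\State Let $K_k,\hat\Psi_k,\hat c_k$ be the values of $K^*,\Psi,c_*$ for the model $(\hat\theta_k,\hat W_k)$
\State Let $S_k$ be $\frac{\hat c_k}{2p}\hat\Psi_k^{-1}$ with its eigenvalues clipped to $[1/\ell_k,\ell_k]$
\State $\Sigma_k\gets\psi_kk^{-1/2}S_k$
\State For all $t\in I$, let $\pi_t$ be Algorithm~\ref{alg:pol} with parameters $(K_k,\Sigma_k,\ell_k)$; apply it and record $\eta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Policy with gain $K$, probing covariance $\Sigma$ and threshold $\ell$}\label{alg:pol}
\begin{algorithmic}[1]
\State Read the state $x$ and the internal counter $\xi$ (initially $0$)
\If{$\xi=0$ and $\|Kx\|>\ell$} $\xi\gets\lceil\ell\rceil$ \EndIf
\If{$\xi>0$} $\tilde u\gets0$, $\xi\gets\xi-1$ \Comment{fallback}
\Else{} $\tilde u\gets Kx$ \EndIf
\State Draw a fresh $\zeta\sim\mathcal N(0,\Id)$ and return $u=\tilde u+\eta$, where $\eta=\Sigma^{1/2}\zeta$
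\end{algorithmic}
\end{algorithm}

\subsection{Safe control policy}

The fallback with a growing threshold and dwell time is due to Lu and Mo \cite{lm21,lm22,lm23}. Our change is in the probing. Its variance is larger than the usual $k^{-1/2}$ by a factor of order $\sqrt{\log\log k}$. Its shape $\Psi^{-1}$ equalizes the cost of estimation errors across input directions, and its size is calibrated from data.

\begin{definition}
A block scheme is a causal controller that runs Algorithm~\ref{alg:pol} in each block $I$, with $K$ and $\Sigma\succeq0$ chosen at time $t_I$ by an arbitrary, possibly randomized, rule. The threshold is either $\ell_{t_I}$ in every block, or $\infty$ (no fallback) in every block. We denote by $K_k,\Sigma_k$ the parameters in force at step $k$.
\end{definition}

The rule may be certainty equivalence, optimism, posterior sampling or anything else. Schemes that update only when time doubles are included.

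\subsection{Parameter inference}

Write $\ip ab_k=\sum_{t<k}a_tb_t^\top$. We use the instrumental-variable estimator \cite{ss} with instruments $\tilde z_t=(x_t^\top,\eta_t^\top)^\top$:
\begin{equation}\label{eq:iv}
\hat\theta_k=\Big(\sum_{t<k}x_{t+1}\tilde z_t^\top\Big)\ip z{\tilde z}_k^{-1},\qquad
\hat W_k=\frac1k\sum_{t<k}(x_{t+1}-\hat\theta_kz_t)(x_{t+1}-\hat\theta_kz_t)^\top .
\end{equation}
Like the estimator of \cite{lm21}, it correlates the data with the probing signal. Using the state as a second instrument removes the predictable part of $x_{t+1}$ from the leading error term, which is needed for the optimal constant.

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:safe}
For every $\theta\in\Theta$, Algorithm~\ref{alg:main} is bounded-cost safe. Moreover, $J^{\pi_k}\le C\ell_k^2$ for all $k$ and all realizations, with a deterministic constant $C$.
\end{theorem}

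\begin{theorem}\label{thm:up}
Let $\theta\in\Theta$ with $A\ne0$, and let $\phi$ be an envelope with $\mathcal S_{p\nu}(\phi)<\infty$. Under Algorithm~\ref{alg:main}, almost surely,
\[
\max\{J^{\pi_k}-J^*,\,G_k\}\le\frac{c_*\phi_k}{\sqrt k}\qquad\text{for all large }k,
\]
and $\|\hat\theta_k-\theta\|=O((\log\log k/k)^{1/4})$. If $A=0$, both gaps are $o(k^{-1/2})$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $\phi$ be an envelope with $\mathcal S_p(\phi)=\infty$. Fix any causal controller, which may depend on $W$, $\alpha$ and $\phi$. For Lebesgue almost every $\theta\in\Theta$, almost surely,
\[
G_k>\frac{c_*\phi_k}{\sqrt k}\qquad\text{for infinitely many }k.
\]
If the controller is a block scheme, the same holds for $J^{\pi_k}-J^*$.
\end{theorem}

Since $\nu=1$ almost everywhere, the two theorems match. For $\phi_k^2=2(\log\log k+b\log\log\log k)$, the series $\mathcal S_p(\phi)$ converges exactly when $b>1+p/2$. This gives the following.

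\begin{corollary}
For almost every $\theta\in\Theta$, Algorithm~\ref{alg:main} satisfies
\[
\limsup_{k\to\infty}\sqrt{\frac{k}{\log\log k}}\,\big(J^{\pi_k}-J^*\big)=2\sqrt{p\mu}\qquad\text{almost surely.}
\]
If $b>1+p/2$, it satisfies almost surely
\[
J^{\pi_k}-J^*\le2\sqrt{\frac{p\mu\,(\log\log k+b\log\log\log k)}{k}}\qquad\text{for all large }k.
\]
If $b\le1+p/2$, then under any block scheme this event has probability zero for almost every $\theta$. The same statements hold for $G_k$, with any causal controller in place of a block scheme.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:up} improves the gap $O(k^{-1/2+\epsilon})$ and the accompanying inference error $O(k^{-1/4+\epsilon})$ of \cite{lm21}. Theorem~\ref{thm:low} shows that $\epsilon$ cannot be set to zero in the gap. It applies to unsafe controllers too, so requiring bounded-cost safety does not shrink the class of attainable envelopes.
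\end{remark}

\begin{remark}
The exceptional null set in Theorem~\ref{thm:low} is unavoidable: the controller $u=K^*(\theta_0)x$ has zero gap at $\theta_0$.
\end{remark}

\section{Example}\label{sec:example}

For $n=p=1$ we have $\Gamma=W/(1-F^2)$, so the optimal constant is
\[
2\sqrt\mu=\frac{2J^*|F|}{\sqrt{1-F^2}}.
\]
The best relative gap thus depends only on the optimal closed-loop pole. For $B=Q=R=W=1$ and $A=\sqrt{5/6}$, one finds $P=3/2$, $F^2=2/15$ and $2\sqrt\mu=6/\sqrt{26}$.

An informal calculation explains the constant. If probing costs $a/\sqrt k$ per step, the accumulated information is $2a\sqrt k$. The gain error then costs $\mu Z_k^2/(2a\sqrt k)$, with $Z_k$ approximately standard normal. Infinitely often $Z_k^2$ is close to $\psi_k^2$, and $a+\mu\psi_k^2/(2a)$ is minimized at $a=c_*\psi_k/2$, with value $c_*\psi_k$. At a typical time, therefore, nearly all of the gap of Algorithm~\ref{alg:main} is probing cost. The probing pays off at the rare times when the estimate is unusually poor.

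\section{Related Works}\label{sec:related}

The closest works are those with almost sure guarantees. Besides \cite{lm21}, Faradonbeh, Tewari and Michailidis \cite{ftm} bound the regret almost surely under a stability assumption, and Lu and Mo \cite{lm23} obtain almost sure $\tilde O(\sqrt T)$ regret with a fallback. Wang and Janson \cite{wj} derive limit distributions for noisy certainty equivalence. They also obtain the almost sure estimation error $O(k^{-1/4}\log^{(1-a)/2}k)$ from probing of variance $k^{-1/2}\log^ak$, with $a>3/2$. That error is smaller than ours, but the probing alone costs more than the optimal gap. The faster convergence of the estimate of $A+BK^*$, which we rederive for \eqref{eq:iv}, appears in \cite{wj}. The observation that a fallback fires only finitely often appears in \cite{wj,lm23}.

For regret in expectation or with high probability, the square-root rate is established in \cite{as,sf,jp,zs}. Liu \cite{liu} classifies local minimax rates for structured systems, and Gradina \cite{gr} finds a sharp expected-regret constant in a scalar model without state dynamics. Our lower bound uses the perturbations of Simchowitz and Foster \cite{sf}, which are invisible under optimal feedback, and their formula for the derivative of the gain. Guarantees for the current policy in bandits and finite decision processes are studied in \cite{dlb,uli}.

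The series $\mathcal S_d$ is the classical upper-class test for $d$-dimensional Brownian motion; see \cite{erdos} for the one-dimensional random walk. Robbins and Siegmund \cite{rs} studied such boundaries through mixtures of likelihood ratios. Iterated-logarithm lower bounds for sequential tests and time-uniform estimation are due to Farrell \cite{far} and to Duchi and Haque \cite{dh}. Proving optimality at almost every parameter through a prior goes back to Le Cam \cite{lecam}. The added difficulty in dual control is that the controller chooses its own information and pays for it out of the quantity being bounded.

\section{Conclusion}\label{sec:conclusion}

For almost every stable system, the attainable almost sure bounds on the gap are characterized by one series, and one safe algorithm attains all of them. Our proofs use Gaussian noise and full state observation. For $J^{\pi_k}-J^*$, unlike $G_k$, the converse is proved only for block schemes. Other noise laws, output feedback, and the frozen cost of more general nonlinear policies remain to be studied.

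\appendix
\section{Proof of main results}

\subsection{Preliminaries for proofs}

\subsubsection{Notations and martingale bounds}

The letters $c,C$ denote positive constants that may change from line to line. Following \cite{lm21}, we write $Y_k=\C(a)$ if, almost surely on the event under discussion, $\|Y_k\|=O(k^{a+\epsilon})$ for every $\epsilon>0$. For a quantity indexed by blocks, $k$ is read as $t_I$. We put $\kappa=\alpha/5$. The symbol $\mathsf G$ denotes a matrix with independent standard normal entries.

We use two maximal inequalities. By Ville's inequality, a nonnegative martingale of mean one ever reaches $y$ with probability at most $1/y$. By L\'evy's inequality \cite[Chapter 2]{lt}, partial sums $Y_k$ of independent symmetric vectors satisfy $\P(\max_{k\le j}|Y_k|>y)\le2\P(|Y_j|>y)$ for every seminorm $|\cdot|$.

\begin{lemma}\label{lem:mg}
Let $Y_t$ be martingale differences.
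\begin{enumerate}
\item[(a)] If their conditional second moments are $\C(a-1)$ with $a\ge0$, then $\sum_{t<k}Y_t=\C(a/2)$.
\item[(b)] If $\sup_t\E\|Y_t\|^j<\infty$ for every $j$, then $\av_IY_t=\C(-\alpha/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The martingale $\sum t^{-a/2-\epsilon}Y_t$ has finite predictable quadratic variation, so it converges. Apply Kronecker's lemma. (b) Burkholder's inequality gives $\E\|\av_IY_t\|^j\le C_j|I|^{-j/2}$ for $j\ge2$. Apply Markov's inequality with $j$ large, and then the Borel--Cantelli lemma.
\end{proof}

\subsubsection{Dependence of the optimal gain on the system}

\begin{lemma}\label{lem:ric}
The matrices $P,K^*,\Psi,\Gamma,H$ are real analytic on the set of stabilizable $\theta$. For $E\in\R^{n\times p}$, the derivative of $K^*$ in the direction $E[-K^*\ \Id]$ is $-\Psi^{-1}E^\top PF$. If $A\ne0$, then $\mu>0$. The set $\Theta_0=\{\theta\in\Theta:\nu=1,\ K^*\ne0\}$ is open and has full measure in $\Theta$, and $\mu>0$ on it.
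\end{lemma}

\begin{proof}
Analyticity follows from the implicit function theorem, because the linearized Riccati map $X\mapsto X-F^\top XF$ is invertible. The derivative is that of \cite{sf}. In the stated direction $\dot F=B\dot K^*$, so \eqref{eq:ric} gives $\dot P=F^\top\dot PF$, and hence $\dot P=0$. The second equation of \eqref{eq:ric} then gives $\Psi\dot K^*+E^\top PF=0$.

If $\mu=0$, then $F=0$, and \eqref{eq:ric} gives $K^*=0$ and $A=0$.

The set $\Theta$ is open and star-shaped, so an analytic function on it either vanishes identically or vanishes on a null set. The gain $K^*=-\Psi^{-1}B^\top PA$ is nonzero when $A$ is invertible and $B\ne0$. For $B=0$ and $A=sA_0$, we have $H/s^2\to W^{1/2}QA_0WA_0^\top QW^{1/2}$ as $s\to0$. This limit can be any positive semidefinite matrix, so the discriminant of the characteristic polynomial of $H$ is not identically zero.
\end{proof}

\subsubsection{Trajectories close to the optimal one}

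Let $x^\circ_0=x_0$ and $x^\circ_{t+1}=Fx^\circ_t+w_t$. For every controller,
\begin{equation}\label{eq:diff}
x_t-x_t^\circ=\sum_{s<t}F^{t-1-s}B(u_s-K^*x_s).
\end{equation}
Put $\Gamma_I=\av_Ix_tx_t^\top$.

\begin{lemma}\label{lem:cov}
We have $\av_Ix_t^\circ x_t^{\circ\top}=\Gamma+\C(-\alpha/2)$. For any causal controller, almost surely on the event $G_I=\C(-1/2)$, we have $\av_I\|x_t-x^\circ_t\|^2=\C(-1/2)$ and $\Gamma_I-\Gamma=o(t_I^{-\kappa})$.
\end{lemma}

\begin{proof}
Let $Y=\av_Ix^\circ_tx_t^{\circ\top}$. Average the recursion for $x^\circ_{t+1}x_{t+1}^{\circ\top}$ over $I$. By Lemma~\ref{lem:mg}(b) and $x_t^\circ=\C(0)$, we get $Y-FYF^\top=W+\C(-\alpha/2)$. This proves the first claim.

By \eqref{eq:diff} and Cauchy--Schwarz, $\|x_t-x_t^\circ\|^2\le C\sum_{s<t}\varrho^{t-s}\|u_s-K^*x_s\|^2$ for some $\varrho<1$. Sum over $t\in I$. Times $s$ in $I$ or in the preceding block contribute $|I|\,\C(-1/2)$. Earlier times contribute $O(t_I\varrho^{|I|/2})$, which is negligible. This proves the second claim. Cauchy--Schwarz now gives $\Gamma_I-Y=\C(-1/4)$, and the third claim follows.
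\end{proof}

\subsubsection{The gap of a block scheme}

\begin{lemma}\label{lem:switch}
There are $C<\infty$ and $\varrho<1$ with the following property. Suppose that from time $t_0$ on, Algorithm~\ref{alg:pol} is run with possibly varying parameters, the gains being close enough to $K^*$ and the thresholds large enough. Then
\[
\|x_t\|\le C\varrho^{t-t_0}\|x_{t_0}\|+C\sum_{t_0\le s<t}\varrho^{t-1-s}\|w_s+B\eta_s\|.
\]
\end{lemma}

\begin{proof}
Use the operator norm induced by $\|x\|_P=(x^\top Px)^{1/2}$. By \eqref{eq:ric}, $\|F\|_P<1$. Choose $\varrho<1$ larger than both $\|F\|_P$ and $\rho(A)$. Then $\|A+BK\|_P\le\varrho$ for $K$ near $K^*$. Also $\|A^j\|_P\le C\varrho^j$ for all $j$, and $\|A^j\|_P\le\varrho^j$ for large $j$. In a product of $j$ consecutive closed-loop matrices, every run of the fallback matrix $A$ is long, except possibly the first and the last. The product therefore has norm at most $C^2\varrho^j$.
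\end{proof}

\begin{lemma}\label{lem:gap}
For a block scheme, put $\varepsilon_k=\|K_k-K^*\|+\|\Sigma_k\|^{1/2}$ and
\[
D_k=\Tr(\Psi\Sigma_k)+\Tr\big(\Psi(K_k-K^*)\Gamma(K_k-K^*)^\top\big).
\]
\begin{enumerate}
\item[(a)] Almost surely on the event $\varepsilon_k=\C(-1/4)$, the fallback is used finitely often, and
\[
J^{\pi_k}-J^*=D_k+\C(-3/4),\qquad G_k=D_k+\C(-1/2-\kappa).
\]
\item[(b)] If $K^*\neq0$, then $J^{\pi_k}-J^*=\C(-1/2)$ implies $\varepsilon_k=\C(-1/4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First freeze $\pi_k$, with $k$ large, and run it on a fresh trajectory. By Lemma~\ref{lem:switch}, $\P(\|x_t\|>y)\le Ce^{-cy^2}$ uniformly in $t$. So the fallback is active at a given time with probability at most $C\ell_ke^{-c\ell_k^2}$. Hence $u_t-K^*x_t$ differs from $(K_k-K^*)x_t+\eta_t$ by $O(1/k)$ in $L^2$. By \eqref{eq:diff}, $x_t-x_t^\circ$ is $O(\varepsilon_k+1/k)$ in $L^2$. Thus $u_t-K^*x_t$ differs from $(K_k-K^*)x^\circ_t+\eta_t$ by $O(\varepsilon_k^2+1/k)$ in $L^2$, uniformly in $t$. Now \eqref{eq:adv} gives $J^{\pi_k}-J^*=D_k+O(\varepsilon_k^3+1/k)$.

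On the actual trajectory, Lemma~\ref{lem:switch} gives $\|x_t\|=O(\sqrt{\log t})$ almost surely, so the fallback eventually stops. From then on $u_t-K^*x_t=(K_t-K^*)x_t+\Sigma_t^{1/2}\zeta_t$. In particular $G_I=\C(-1/2)$. By Lemmas~\ref{lem:mg}(b) and~\ref{lem:cov}, the block averages of $x_tx_t^\top-\Gamma$, $x_t\zeta_t^\top$ and $\zeta_t\zeta_t^\top-\Id$ are all $\C(-\kappa)$. Expanding the square gives the formula for $G_k$.

(b) If $J^{\pi_k}<\infty$, then \eqref{eq:adv} applies. Indeed, with a finite threshold $\tilde u$ is bounded and $A$ is stable, and with an infinite threshold $K_k$ must be stabilizing. For $t\ge1$, the state $x_t$ is conditionally Gaussian with covariance $W\succ0$. So there is $c>0$ with $\P(\|Yx_t\|<c\|Y\|)\le1/4$ for every matrix $Y$. Apply this to $Y=K_k-K^*$ and to $Y=K^*$. Since $\tilde u_t\in\{K_kx_t,0\}$, we obtain
\[
J^{\pi_k}-J^*\ge\Tr(\Psi\Sigma_k)+c\min\{\|K_k-K^*\|,\|K^*\|\}^2 .\qedhere
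\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

Whatever the data, the frozen policy $\pi_k$ has $\|\tilde u_t\|\le\ell_k$ and $\|\Sigma_k\|\le\sup_j\psi_j\ell_jj^{-1/2}<\infty$. So $u_t$ has $L^2$ norm at most $C\ell_k$. Since $\sum_j\|A^j\|<\infty$, the same holds for $x_t$, uniformly in $t$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

\paragraph{Step 1: the estimation error.}
Since $\|\tilde u_t\|\le\ell_t$ and $A$ is stable, $x_t$ and $u_t$ are $\C(0)$. Let $\Xi_k=\sum_{1\le t<k}\Sigma_t$. The clipping gives $\Sigma_k=\C(-1/2)$ and $\Xi_k^{-1}=\C(-1/2)$. We drop the index $k$ from the brackets. By Lemma~\ref{lem:mg}(a),
\[
\ip wx=\C(1/2),\qquad \ip w\eta=\C(1/4),\qquad \ip x\eta=\C(1/4),\qquad \ip u\eta=\Xi_k+\C(1/4).
\]
Expanding $x_{t+1}=\theta z_t+w_t$ gives in the same way $\ip xx\succeq kW+\C(1/2)$. Hence $\ip xx^{-1}=\C(-1)$ and $\bar K_k:=\ip ux\ip xx^{-1}=\C(0)$.

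The Schur complement $\ip u\eta-\bar K_k\ip x\eta=\Xi_k+\C(1/4)$ is eventually invertible, and so is $\ip z{\tilde z}$. The error $[E_A\ E_B]$ of \eqref{eq:iv} solves
\[
E_A\ip xx+E_B\ip ux=\ip wx,\qquad E_A\ip x\eta+E_B\ip u\eta=\ip w\eta .
\]
Eliminating $E_A$ gives
\begin{equation}\label{eq:EB}
E_B=\ip w\eta\,\Xi_k^{-1}+\C(-1/2),\qquad E_A=-E_B\bar K_k+\C(-1/2).
\end{equation}
So the estimate is eventually stabilizable, and $\hat\theta_k-\theta$, $\hat W_k-W$ and $K_k-K^*$ are $\C(-1/4)$. Lemma~\ref{lem:gap}(a) therefore applies. In particular $u_t-K^*x_t=\C(-1/4)$, so $\bar K_k=K^*+\C(-1/4)$. By \eqref{eq:EB} and Lemma~\ref{lem:ric}, at block starts $k$,
\begin{equation}\label{eq:dK}
\hat\theta_k-\theta=E_B[-K^*\ \Id]+\C(-1/2),\qquad K_k-K^*=-\Psi^{-1}E_B^\top PF+\C(-1/2).
\end{equation}

If $A=0$, then $F=0$ and $\mu=0$. Thus $K_k-K^*=\C(-1/2)$ and $\hat c_k=\C(-1/8)$, so eventually $S_k=\Id/\ell_k$. Then $D_k=o(k^{-1/2})$, and Lemma~\ref{lem:gap}(a) proves the claim. From now on $A\ne0$.

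\paragraph{Step 2: an expansion of the gap.}
The largest eigenvalue is Lipschitz and $\mu>0$, so $S_k=\frac{c_*}{2p}\Psi^{-1}+\C(-1/4)$. For $t\in I$ put $q_t=\psi_{t_I}t_I^{-1/2}$, and define
\[
\sigma_k=\sum_{1\le t<k}q_t,\qquad N_k=\sum_{1\le t<k}\sqrt{q_t}\,W^{-1/2}w_t\zeta_t^\top,\qquad Z_k^2=\frac{\Tr(N_k^\top HN_k)}{\mu\sigma_k}.
\]
Comparison with an integral gives $\sigma_k=2\psi_k\sqrt k\,(1+O(1/\log k))$. We have $\Sigma_t^{1/2}=\sqrt{c_*q_t/(2p)}\,\Psi^{-1/2}+\C(-1/2)$, so Lemma~\ref{lem:mg}(a) yields
\[
\ip w\eta=\sqrt{\tfrac{c_*}{2p}}\,W^{1/2}N_k\Psi^{-1/2}+\C(0),\qquad \Xi_k=\tfrac{c_*}{2p}\sigma_k\Psi^{-1}+\C(1/4).
\]
By \eqref{eq:EB},
\begin{equation}\label{eq:EB2}
E_B=\sqrt{2p/c_*}\;\sigma_k^{-1}W^{1/2}N_k\Psi^{1/2}+\C(-1/2).
\end{equation}
Insert this in \eqref{eq:dK} and use $c_*^2=2p\mu$. At block starts,
\begin{equation}\label{eq:D}
D_k=\frac{c_*\psi_k}{2\sqrt k}+\frac{c_*Z_k^2}{\sigma_k}+\C(-3/4)
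=\frac{c_*}{\sqrt k}\cdot\frac{\psi_k^2+Z_k^2}{2\psi_k}\,\big(1+O(1/\log k)\big).
\end{equation}

\paragraph{Step 3: an upper bound on $Z_k$.}
Let $d=p\nu$ and $f(y)=y^de^{-y^2/2}$, which is decreasing for large $y$. Convergence of $\mathcal S_d(\phi)$ and monotonicity imply $\phi_k\to\infty$ and $f(\phi_k)\log k=O(1)$. Hence $\phi_k\ge\psi_k$ eventually. Also $\mathcal S_d(\psi+1)<\infty$. Replacing $\phi$ by $\min\{\phi,\psi+1\}$, we may assume that $\psi_k\le\phi_k\le\psi_k+1$ for large $k$. We claim that almost surely
\begin{equation}\label{eq:Z}
Z_k^2\le\phi_k^2-3\qquad\text{for all large }k.
\end{equation}

For $\mathsf G$ of size $n\times p$, write $\Tr(\mathsf G^\top H\mathsf G)/\mu=\chi^2_d+Y$. Here $Y$ is independent of $\chi^2_d$, and is a sum of independent squared normals with weights in $[0,1)$. For all real $y$ we have $\P(\chi_d^2>y)\le C(1+|y|)^{d/2-1}e^{-y/2}$. Moreover $\E[(1+Y)^{|d/2-1|}e^{Y/2}]<\infty$. Conditioning on $Y$ gives
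\begin{equation}\label{eq:tail}
\P\big(\Tr(\mathsf G^\top H\mathsf G)>\mu y\big)\le Cy^{d/2-1}e^{-y/2},\qquad y\ge1.
\end{equation}

Now condition on the sequence $(\zeta_t)$. Then $N_k$ has independent centered Gaussian increments, and it is distributed as $\mathsf G\Omega_k^{1/2}$, where $\Omega_k=\sum_{1\le t<k}q_t\zeta_t\zeta_t^\top=\sigma_k\Id+\C(0)$. Let $k_0=1$ and $k_{j+1}=\lceil k_j(1+\psi_{k_j}^{-2})\rceil$. Then $\|\Omega_{k_{j+1}}\|/\sigma_{k_j}=1+O(\phi_{k_j}^{-2})$. By L\'evy's inequality and \eqref{eq:tail}, for large $j$ the conditional probability that $Z_k^2>\phi_k^2-3$ for some $k\in[k_j,k_{j+1})$ is at most
\[
2\,\P\big(\Tr(\mathsf G^\top H\mathsf G)>\mu(\phi_{k_j}^2-C)\big)\le C\phi_{k_j}^{-2}f(\phi_{k_j})\le C\sum_{k_{j-1}\le k<k_j}\frac{f(\phi_k)}k .
\]
These bounds are summable, which proves \eqref{eq:Z}.

\paragraph{Step 4: conclusion.}
By \eqref{eq:Z}, eventually
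\[
\frac{\psi_k^2+Z_k^2}{2\psi_k}\le\phi_k+\frac{(\phi_k-\psi_k)^2-3}{2\psi_k}\le\phi_k-\frac1{\psi_k}.
\]
The margin $1/\psi_k$ absorbs the error in \eqref{eq:D}, the errors in Lemma~\ref{lem:gap}(a), and the relative variation $O(k^{\alpha-1})$ of $k^{-1/2}$ within a block. This proves the bound on both gaps.

Step 3 with $H$ replaced by $\Id$ and $\phi=\psi+1$ gives $\|N_k\|=O(\psi_k\sqrt{\sigma_k})$. By \eqref{eq:dK} and \eqref{eq:EB2}, $\|\hat\theta_k-\theta\|=O(\psi_k^{1/2}k^{-1/4})$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We suppose that the controller respects the bound, and consider nearby systems for which the same data would violate it. A statistic $X_m$ measures how likely the data are under those systems. We bound it below using the cost of information (Step 5), and above using the probability of an actual violation (Step 6). The violation events are chosen to be almost disjoint, so their probabilities are summable. This forces $\mathcal S_p(\phi)<\infty$.

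\paragraph{Step 1: reductions.}
Let $\P_\theta$ be the law of the data (seed and states) under $\theta$. Let $\F_t$ be generated by the seed and $x_0,\dots,x_t$. Give $\theta$ the prior with independent $\mathcal N(0,W)$ columns, and let $\P$ be the joint law. Events are thus sets of pairs (parameter, data). By Gaussian conjugacy, the posterior given $\F_{2^m}$ is the law of
\begin{equation}\label{eq:post}
\bar\theta_m+W^{1/2}\mathsf GV_m^{-1/2},\qquad V_m=\Id+\sum_{t<2^m}z_tz_t^\top,
\end{equation}
where $\bar\theta_m$ is the posterior mean.

For a parameter $\theta'$, let $G_I(\theta')$ be the running gap of the given data, computed with $K^*(\theta')$ and $\Psi(\theta')$. Let $g_I(\theta')=c_*(\theta')\phi_{t_I}/\sqrt{t_I}$. Quantities without an argument refer to $\theta$.

Suppose the first assertion of the theorem is false. By Lemmas~\ref{lem:ric} and~\ref{lem:cov} and a countable covering, there are a closed ball $U$ and an integer $N$ such that $\mathcal R=\bigcap_m\mathcal R_m$ has $\P(\mathcal R)>0$, where
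\[
\mathcal R_m=\big\{\theta\in U;\ \ G_I\le g_I\text{ and }\|\Gamma_I-\Gamma\|\le t_I^{-\kappa}\text{ for all }I\subset[2^N,2^m)\big\}.
\]
We take $U$ so small that the concentric ball $U'$ of twice the radius lies in $\Theta_0$, and that a unit top eigenvector $v(\theta)$ of $H$ can be chosen smoothly on $U'$. We also require $v_0^\top Hv_0\ge c$ on $U'$, where $v_0$ is the value of $v$ at the center. We say that $\theta'\in U'$ \emph{fails} in block $I$ if
\[
G_I(\theta')>(1+\phi_{t_I}^{-2})\,g_I(\theta').
\]

\emph{Stage} $l$ consists of the epochs $2^l\le m<2^{l+1}$. It ends at time $T_l=2^{2^{l+1}}$. Put $\Phi_l=\max\{\sqrt l,\phi_{T_l}\}$ and $\mathcal L=\{l:\Phi_l\le2\sqrt l\}$. Then
\begin{equation}\label{eq:div}
\sum_{l\in\mathcal L}2^l\Phi_l^pe^{-\Phi_l^2/2}=\infty .
\end{equation}
Indeed, if $\Phi_l=\sqrt l$ infinitely often, the terms are unbounded. Otherwise, for large $l$, the part of $\mathcal S_p(\phi)$ in stage $l+1$ is at most $C2^l\Phi_l^pe^{-\Phi_l^2/2}$. So the sum over all $l$ diverges, while the terms with $l\notin\mathcal L$ are summable.

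From now on $l\in\mathcal L$ is large, $\Phi=\Phi_l$, and $m$ lies in stage $l$. We set
\[
r_m=\Phi^{1/2}2^{-m/4},\qquad\text{so that}\qquad \Phi^2/r_m^2=\Phi2^{m/2}=2^mr_m^2 .
\]
Since $l\le\Phi^2\le4l$ and $m\ge2^l$, a quantity of the form $2^{-cm}$ is smaller than every power of $1/\Phi$. All constants below are deterministic and independent of $l$ and $m$. The required size of $l$ may depend on them.

\paragraph{Step 2: nearby systems do not fail early.}
For any fixed $C_0$, the following holds on $\mathcal R_m$:
\begin{equation}\label{eq:margin}
\text{no $\theta'$ with }\|\theta'-\theta\|\le C_0r_m\text{ fails in an epoch }i\in[N,m-l].
\end{equation}
To see this, take $I$ in such an epoch. Smoothness and the triangle inequality give $\sqrt{G_I(\theta')}\le(1+Cr_m)(\sqrt{g_I}+Cr_m)$. Also $g_I(\theta')\ge(1-Cr_m)g_I$ and $\sqrt{g_I}\ge c2^{-i/4}$. Hence
\[
G_I(\theta')/g_I(\theta')\le1+C\Phi^{1/2}2^{-l/4}\le1+\Phi^{-2}\le1+\phi_{t_I}^{-2}.
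\]

\paragraph{Step 3: most epochs are informative.}
Let $\mathcal B_m=\{\lambda_{\min}(V_m)<c_1\Phi^2/r_m^2\}$. We show that, for a small enough $c_1\in(0,1]$,
\begin{equation}\label{eq:crude}
\sum_{m\text{ in stage }l}\P(\mathcal R_m\cap\mathcal B_m)\le2^{3l/4}\sqrt l .
\end{equation}
Let $e=(e_x,e_u)$ be an $\F_{2^m}$-measurable unit eigenvector for $\lambda_{\min}(V_m)$. We have
\[
e^\top z_t=(e_x+K^{*\top}e_u)^\top x_t+e_u^\top(u_t-K^*x_t).
\]
On $\mathcal R_m\cap\mathcal B_m$, the left side and the last term both have mean square at most $Cr_m^2$ over epoch $m-1$. In that epoch $\Gamma_I\succeq c\,\Id$. Hence $e^\top=e_u^\top[-K^*\ \Id]+O(r_m)$, and in particular $\|e_u\|\ge c$.

Put $h=C_1r_mW^{1/2}v_0e^\top$, which depends only on the data. By Lemma~\ref{lem:ric} and the choice of $v_0$, we have $\|K^*(\theta+h)-K^*\|\ge cC_1r_m$ for large $l$. For blocks of epoch $m-1$ it follows that
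\[
\sqrt{G_I(\theta+h)}\ge(cC_1-C)r_m,\qquad g_I(\theta+h)\le Cr_m^2,
\]
with $c,C$ independent of $C_1$ and $c_1$. Fix $C_1$ so large that $\theta+h$ fails in these blocks.

Let $\mathcal D_m$ be the event that the parameter is in $U'$ and that its first failure in epochs $\ge N$ occurs in an epoch in $(m-l,m)$. By \eqref{eq:margin}, translating the parameter by $h$ maps $\mathcal R_m\cap\mathcal B_m$ into $\mathcal D_m$. For the Gaussian measure $\gamma$ in \eqref{eq:post} and any Borel set $S$, Cauchy--Schwarz gives
\[
\gamma(S)^2\le\gamma(S+h)\exp\Tr(W^{-1}hV_mh^\top).
\]
On $\mathcal B_m$ the exponent is at most $C_1^2c_1\Phi^2\le4C_1^2c_1l$. Fix $c_1$ so that the exponential is at most $2^{l/2}$. Averaging over the data gives $\P(\mathcal R_m\cap\mathcal B_m)^2\le2^{l/2}\P(\mathcal D_m)$. At most $l$ of the events $\mathcal D_m$ in stage $l$ occur together, so Cauchy--Schwarz over $m$ proves \eqref{eq:crude}.

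\paragraph{Step 4: likely alternatives on every line.}
For $\Delta\in\R^p$ define
\[
\theta_\Delta=\theta+\mathsf T_\theta\Delta,\qquad \mathsf T_\theta\Delta=W^{1/2}v\Delta^\top\Psi^{1/2}[-K^*\ \Id].
\]
On $U'$ we have $c_2\|\Delta\|\le\|\mathsf T_\theta\Delta\|\le C\|\Delta\|$ with $c_2>0$. Let $\delta_t=\Psi^{1/2}(u_t-K^*x_t)$, and put
\[
\Lambda_t=\sum_{j<t}\delta_j\delta_j^\top,\qquad M_t=\sum_{j<t}\delta_j\,v^\top W^{-1/2}w_j,\qquad a_I(\Delta)=\sum_{t\in I}(\Delta^\top\delta_t)^2 .
\]
The likelihood ratio of $\P_{\theta_\Delta}$ to $\P_\theta$ on $\F_t$ is
\[
L_t(\Delta)=\exp\big(\Delta^\top M_t-\tfrac12\Delta^\top\Lambda_t\Delta\big).
\]

Let $\mathcal T_l$ be the part of $\mathcal R$ on which, for all $m$ in stage $l$ and all $t\le2^{m+1}$,
\begin{equation}\label{eq:typ}
\Tr\Lambda_t\le C\Phi^2/r_m^2,\qquad\|M_t\|\le C\Phi^2/r_m .
\end{equation}
For suitable constants, $\P(\mathcal R\setminus\mathcal T_l)\to0$. The first bound follows by summing $|I|g_I$, since the times before $2^N$ add only a finite random variable. For the second, apply Ville's inequality to $L_t(\Delta)$, with $\Delta$ equal to $\pm r_m$ times a coordinate vector. All these ratios stay below $e^{\Phi^2}$, except with probability at most $2p\,2^le^{-l}$.

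Now work on $\mathcal T_l$. Fix a block $I$ in epoch $m$ and a unit vector $\omega\in\R^p$. Put
\[
\lambda_I(\omega)=\omega^\top\Lambda_{t_I^+}\omega,\qquad
\bar g_I=\frac{c_*(\Phi+2/\Phi)}{\sqrt{t_I}},\qquad
y_I(\omega)=\frac{\lambda_I(\omega)(\bar g_I-G_I)}{\mu}.
\]

\emph{Claim.} There are constants $0<c_3<C_2$ such that $\{s\in\R:c_3r_m\le|s|\le C_2r_m\}$ contains an interval of length $r_m/\Phi^2$ on which $\theta_{s\omega}$ fails in $I$ and
\begin{equation}\label{eq:line}
\log L_{t_I^+}(s\omega)\ge-\tfrac12\max\{y_I(\omega),\Phi^2/2\}-C .
\end{equation}

To prove the claim, let $b=F^\top PW^{1/2}v$, so that $b^\top\Gamma b=\mu$. Let $d_I=\av_I(\omega^\top\delta_t)(b^\top x_t)$, which is $O(r_m)$ by Cauchy--Schwarz. Since $G_I<\bar g_I\le Cr_m^2$, the equation
\[
G_I+2sd_I+\mu s^2=\bar g_I
\]
has roots $-s_-<0<s_+$. They satisfy $s_+s_-=(\bar g_I-G_I)/\mu$ and $s_\pm\le(C_2-1)r_m$, for some $C_2\ge2$. By Lemma~\ref{lem:ric}, $\Psi^{1/2}(K^*(\theta_{s\omega})-K^*)=-s\omega b^\top+O(s^2)$. So for $|s|\le C_2r_m$,
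\[
G_I(\theta_{s\omega})=G_I+2sd_I+\mu s^2+O(r_m^22^{-\kappa m}).
\]
The failure threshold of $\theta_{s\omega}$ is at most $(1+Cr_m)c_*(\Phi+1/\Phi)/\sqrt{t_I}\le\bar g_I-cr_m^2/\Phi^2$. Therefore $\theta_{s\omega}$ fails in $I$ whenever $|s|\le C_2r_m$ and $s\notin(-s_-,s_+)$.

Write $\varphi(s)=\log L_{t_I^+}(s\omega)$. The term that is linear in $s$ cancels in the convex combination
\[
\frac{s_-\varphi(s_+)+s_+\varphi(-s_-)}{s_++s_-}=-\tfrac12s_+s_-\lambda_I(\omega)=-\tfrac12y_I(\omega).
\]
So $\varphi\ge-y_I(\omega)/2$ at one of the roots, say at $s_+$; the other case is symmetric. By \eqref{eq:typ}, $\varphi$ has Lipschitz constant at most $C_3\Phi^2/r_m$ on $[-C_2r_m,C_2r_m]$, for some $C_3\ge1$. Take $c_3=1/(4C_3)$. Since $\varphi(0)=0$, we have $\varphi(c_3r_m)\ge-\Phi^2/4$. The interval of length $r_m/\Phi^2$ with left endpoint $\max\{s_+,c_3r_m\}$ proves the claim.

\paragraph{Step 5: a lower bound on the statistic.}
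Let $c_4=c_2c_3/4$ and $\mathcal M_l=\{m:2^l+l\le m<2^{l+1}\}$. Call $m\in\mathcal M_l$ \emph{good} if the following event occurs:
\[
\mathcal G_m=\mathcal R_m\cap\mathcal B_m^c\cap\{\|\theta-\bar\theta_i\|\le c_4r_i\text{ for }m-l\le i\le m\}.
\]
For fixed $\theta$, this event is $\F_{2^m}$-measurable. By \eqref{eq:post}, $\P(\mathcal B_i^c,\ \|\theta-\bar\theta_i\|>c_4r_i)\le Ce^{-c\Phi^2}\le Ce^{-cl}$. Together with \eqref{eq:crude}, this gives
\[
\E\big[\ind_{\mathcal R}\,\#\{m\in\mathcal M_l\text{ not good}\}\big]\le(l+1)\big(2^{3l/4}\sqrt l+C2^le^{-cl}\big).
\]
By Markov's inequality, there is an event $\mathcal T_l'\subset\mathcal T_l$ of probability at least $\P(\mathcal R)/2$ on which at most $2^l/l^2$ epochs of $\mathcal M_l$ are not good.

With $\mathcal A_m=\{\Delta:c_3r_m\le\|\Delta\|\le C_2r_m\}$, define
\[
X_m=\frac{\ind_{\mathcal G_m}}{r_m^p}\int_{\mathcal A_m}\ \sum_{I\text{ in epoch }m}\min\{a_I(\Delta),1\}\sqrt{L_{t_I^+}(\Delta)}\;\ind\{\theta_\Delta\text{ fails in }I\}\,d\Delta .
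\]
We prove that
\begin{equation}\label{eq:Xlow}
\sum_{m\in\mathcal M_l}\E X_m\ge c\,2^le^{-\Phi^2/4}.
\end{equation}

Work on $\mathcal T_l'$, and let $m$ be good. For $\Delta\in\mathcal A_m$ we have $a_I(\Delta)\le C|I|r_m^4\le1$. Since $\delta_t=\Psi^{1/2}[-K^*\ \Id]z_t$ and $\mathcal B_m$ does not occur,
\begin{equation}\label{eq:lam}
\Lambda_{2^m}\succeq c\,(\Phi^2/r_m^2)\,\Id .
\end{equation}
Integrate in polar coordinates, and keep on each line only the interval of the claim. Let $d\omega$ be the uniform probability on the unit sphere, and $\beta_I(\omega)=a_I(\omega)/\lambda_I(\omega)$. The line through $\omega$ contributes at least $c\,a_I(\omega)r_m^2/\Phi^2\ge c\beta_I(\omega)$ times the minimum of $\sqrt L$ on that interval. By \eqref{eq:line},
\begin{equation}\label{eq:lin}
\begin{aligned}
X_m&\ge c\sum_I\int\beta_I(\omega)\,e^{-\max\{y_I(\omega),\,\Phi^2/2\}/4}\,d\omega\\
&\ge c\,e^{-\Phi^2/4}\sum_I\int\beta_I(\omega)\big(\Phi^2+6-y_I(\omega)\big)\,d\omega .
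\end{aligned}
\end{equation}
The second inequality uses $e^x\ge x$ when $y_I\ge\Phi^2/2$, and $e^x\ge2x$ when $0\le y_I<\Phi^2/2$.

We bound the two parts of the last sum. First, $\int a_I(\omega)\,d\omega=|I|G_I/p$, and so
\begin{equation}\label{eq:key}
\int\beta_Iy_I\,d\omega=\frac{|I|\,G_I(\bar g_I-G_I)}{p\mu}\le\frac{|I|\,\bar g_I^2}{4p\mu}=\frac{|I|}{2t_I}\Big(\Phi+\frac2\Phi\Big)^2 .
\end{equation}
This is where the value of $c_*$ enters. Over one epoch, $\sum_I|I|/t_I=\log2+O(2^{-(1-\alpha)m})$. Hence \eqref{eq:key} sums to at most $\frac{\log2}2(\Phi^2+5)$ per epoch.

Second, \eqref{eq:lam} gives $\beta_I\le C2^{-(1-\alpha)m}\le l^{-2}$. Using $\beta\ge(1-\beta)\log\frac1{1-\beta}$ and telescoping, we find for a run of consecutive good epochs $m_1,\dots,m_2$ that
\[
\sum_I\beta_I(\omega)\ge(1-l^{-2})\log\frac{\omega^\top\Lambda_{2^{m_2+1}}\omega}{\omega^\top\Lambda_{2^{m_1}}\omega}\ge(1-l^{-2})\frac{\log2}2(m_2-m_1+1)-C .
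\]
The last inequality uses \eqref{eq:lam} for the numerator and \eqref{eq:typ} for the denominator. There are at most $1+2^l/l^2$ maximal runs, and the number $n_l$ of good epochs is $2^l(1-o(1))$. Summing over all good epochs gives
\[
\sum_I\int\beta_I(\Phi^2+6-y_I)\,d\omega\ge(\Phi^2+6)\Big(\frac{\log2}2n_l-\frac{C2^l}{l^2}\Big)-\frac{\log2}2(\Phi^2+5)n_l\ge c\,2^l,
\]
because $\Phi^2\le4l$. With \eqref{eq:lin} and $X_m\ge0$, this proves \eqref{eq:Xlow}.

\paragraph{Step 6: an upper bound on the statistic.}
Fix a positive integer $m_0$ such that $\|\theta_\Delta-\theta\|\le c_4r_{m-m_0}$ for all $\theta\in U$ and $\Delta\in\mathcal A_m$. For $m\in\mathcal M_l$, let $\mathcal E_m$ be the set of pairs $(\theta',\text{data})$ with $\theta'\in U'$ such that
\begin{enumerate}
\item[(i)] $\theta'$ fails in epoch $m$, and in no epoch in $[N,m-l]$;
\item[(ii)] $\|\theta'-\bar\theta_m\|>2c_4r_m$, and $\|\theta'-\bar\theta_i\|\le2c_4r_i$ for $m-l\le i\le m-m_0$.
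\end{enumerate}
Two such events $\mathcal E_i$ and $\mathcal E_m$ are disjoint when $i\le m-m_0$. This follows from (i) if $i\le m-l$, which includes the case of different stages, and from (ii) otherwise. Summing over all large $l\in\mathcal L$, we obtain
\begin{equation}\label{eq:sumE}
\sum_l\sum_{m\in\mathcal M_l}\P(\mathcal E_m)\le m_0 .
\end{equation}
We prove that
\begin{equation}\label{eq:Xup}
(\E X_m)^2\le C\Phi^{-p}\,\P(\mathcal E_m).
\end{equation}

Fix $\theta\in U$ and $\Delta\in\mathcal A_m$. Let $\tau$ be the end $t_I^+$ of the first block of epoch $m$ in which $\theta_\Delta$ fails, with $\tau=\infty$ if there is none. This is a stopping time. Since $L_t(\Delta/2)$ is a $\P_\theta$-martingale, we have, omitting the argument $\Delta$,
\[
\E_\theta\Big[e^{a_I/8}\sqrt{L_{t_I^+}}\ \Big|\ \F_{t_I}\Big]=\sqrt{L_{t_I}},
\quad\text{hence}\quad
\E_\theta\Big[a_I\sqrt{L_{t_I^+}}\ \Big|\ \F_{t_I}\Big]\le8\,\E_\theta\Big[\sqrt{L_{t_I}}-\sqrt{L_{t_I^+}}\ \Big|\ \F_{t_I}\Big].
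\]
These bounds telescope over the blocks after $\tau$. The block ending at $\tau$ contributes at most $\sqrt{L_\tau}$. Therefore
\[
\E X_m\le9r_m^{-p}\int_{\mathcal A_m}\E\big[\ind_{\mathcal G_m}\ind\{\tau<\infty\}\sqrt{L_\tau}\big]\,d\Delta .
\]
Let $\chi=(1+\Phi\|\theta-\bar\theta_m\|/r_m)^{p+1}$. By \eqref{eq:post}, $\E[\chi\ind_{\mathcal B_m^c}]\le C$. Also $\mathcal A_m$ has volume at most $Cr_m^p$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
(\E X_m)^2\le Cr_m^{-p}\int_{\mathcal A_m}\E\big[\ind_{\mathcal G_m}\ind\{\tau<\infty\}L_\tau/\chi\big]\,d\Delta .
\end{equation}

For fixed $\theta$, the factor $L_\tau$ changes the law of the data from $\P_\theta$ to $\P_{\theta_\Delta}$, because the other factors are $\F_\tau$-measurable. On $\mathcal G_m\cap\{\tau<\infty\}$, the pair $(\theta_\Delta,\text{data})$ lies in $\mathcal E_m$. Indeed, (i) follows from \eqref{eq:margin}. Property (ii) follows from the triangle inequality, the choice of $m_0$, and $\|\theta_\Delta-\theta\|\ge4c_4r_m$.

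For fixed $\Delta$, now change variables from $\theta$ to $\theta'=\theta_\Delta$. This map differs from the identity by $O(r_m)$ in the $C^1$ norm. It is therefore injective from $U$ into $U'$, with Jacobian close to one. The prior density is bounded above and below on $U'$. Finally, $\theta=\theta'-\mathsf T_{\theta'}\Delta+O(r_m^2)$ and $\Phi r_m\le1$, so
\[
\chi\ge c\big(1+\Phi\|\theta'-\bar\theta_m-\mathsf T_{\theta'}\Delta\|/r_m\big)^{p+1}.
\]
Rename $\theta'$ as $\theta$ and use Fubini's theorem. Then \eqref{eq:cs} becomes
\[
(\E X_m)^2\le Cr_m^{-p}\,\E\left[\ind_{\mathcal E_m}\int_{\R^p}\frac{d\Delta}{\big(1+\Phi\|\theta-\bar\theta_m-\mathsf T_\theta\Delta\|/r_m\big)^{p+1}}\right].
\]
Projecting onto the range of $\mathsf T_\theta$ shows that $\|\theta-\bar\theta_m-\mathsf T_\theta\Delta\|\ge c\|\Delta-\Delta_0\|$, for some $\Delta_0$ that does not depend on $\Delta$. So the inner integral is at most $C(r_m/\Phi)^p$. This proves \eqref{eq:Xup}.

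\paragraph{Step 7: conclusion.}
By \eqref{eq:Xup}, Cauchy--Schwarz over $m$, and \eqref{eq:Xlow}, every large $l\in\mathcal L$ satisfies
\[
\sum_{m\in\mathcal M_l}\P(\mathcal E_m)\ge c\,\Phi_l^p\,2^{-l}\Big(\sum_{m\in\mathcal M_l}\E X_m\Big)^2\ge c\,2^l\Phi_l^pe^{-\Phi_l^2/2}.
\]
By \eqref{eq:div}, the sum over $l$ diverges, contradicting \eqref{eq:sumE}. This proves the assertion about $G_k$.

Finally, consider a block scheme and $\theta\in\Theta_0$. Almost surely on the event that $J^{\pi_k}-J^*\le c_*\phi_k/\sqrt k$ eventually, parts (b) and (a) of Lemma~\ref{lem:gap} give $G_k=J^{\pi_k}-J^*+\C(-1/2-\kappa)$. Since $\phi_k=O(\log k)$, it follows that $G_k\le c_*(\phi_k+1/\phi_k)/\sqrt k$ eventually. The sequence $\phi+1/\phi$ is an envelope, and $\mathcal S_p(\phi+1/\phi)\ge e^{-3/2}\mathcal S_p(\phi)=\infty$. By the first assertion, the event has probability zero for almost every $\theta$. \qed

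\end{document}
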